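# Convex subproblems for the difference of convex algorithm on Hadamard manifolds: a rank dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of the Riemannian difference of convex algorithm (DCA) asks for a global minimizer of a function that need not be geodesically convex. We determine the symmetric Hadamard manifolds on which a suitable DC decomposition makes all these subproblems convex. If every irreducible factor has rank one, adding a multiple of one explicit function to both components makes them strongly convex, with dimension-free constants. On an irreducible space of higher rank, a function of subquadratic growth has a decomposition with convex subproblems only if it is already convex. The growth threshold is sharp, and the obstruction appears on balls of a fixed radius. For such objectives on positive definite matrices of order at least three, the subproblems are convex exactly when the second component is a function of the determinant. The same dichotomy decides the existence of convex Bregman distances.

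**Keywords.** DC programming, DCA, Bregman distance, symmetric spaces, rigidity

**AMS subject classification.** 90C26, 90C30, 53C35

## 1 Introduction

This paper is concerned with the *DC problem*

$$\operatorname*{arg\,min}_{p\in\mathcal M} f(p),\qquad f:=g-h, \tag{1}$$

where $\mathcal M$ is a Hadamard manifold and $g,h$ are geodesically convex. Such problems occur in the maximization of the Fréchet variance [1] and in Fréchet regression with signed weights [19]. The curved examples used most often are hyperbolic space and the manifold $\mathbb P^n_{++}$ of positive definite matrices. Both are symmetric spaces.

A proximal method for (1) was studied in [17]. Later, Bergmann, Ferreira, Santos and Souza [1] carried the DCA of [14] over to Hadamard manifolds. Their method selects $X^{(k)}\in\partial h(p^{(k)})$ and computes

$$p^{(k+1)}\in\operatorname*{arg\,min}_{q\in\mathcal M}\bigl(g(q)-\ell_{p^{(k)},X^{(k)}}(q)\bigr),\qquad \ell_{p,X}(q):=\langle X,\exp_p^{-1}q\rangle. \tag{2}$$

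In $\mathbb R^n$ this subproblem is convex, which is the reason for using the DCA. In the presence of curvature, $\ell_{p,X}$ is in general neither convex nor concave [2, 9], while the convergence theory of [1] uses global solutions of (2). Families with convex subproblems on $\mathbb P^n_{++}$ are given in [1, Section 6]. In all of them $h$ is a function of the determinant.

Subsequent work obtains convexity by changing the method. In [4], the linearization is replaced by a Busemann function. In [19], a proximal term centered at the current iterate is added, and the subproblem is restricted to a small ball.

However, (2) depends on the decomposition of $f$. Adding a differentiable convex function $\phi$ to both components changes its objective, up to a constant, by the *Bregman distance*

$$D_\phi(q,p):=\phi(q)-\phi(p)-\ell_{p,\operatorname{grad}\phi(p)}(q).$$

For this viewpoint in $\mathbb R^n$, see [3]. Making $\phi$ more convex also enlarges its gradient, so it is not clear that anything is gained. The lack of convexity of the linearization is a known difficulty for Bregman methods on manifolds as well [2, 13, 16].

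Our aim is to decide when a single decomposition makes all subproblems convex. We call such a decomposition *admissible*. On symmetric spaces the answer is determined by the rank.

* In rank one, the hyperbolic cosine of the distance has a strongly convex Bregman distance. As a result, every real-valued DC function has an admissible decomposition on every ball, and on the whole space under a growth condition (Theorem 3.4).
* On an irreducible space of higher rank, admissibility forces the mean increment of $h$ over any large sphere of radius $r$ to be at most $C/r$ times that of $g$ (Theorem 4.4). Hence no nonconvex function of subquadratic growth has an admissible decomposition.

We know of no earlier result in either direction. The nonconvexity results of [2, 9] concern $\ell_{p,X}$ alone and do not distinguish hyperbolic space from $\mathbb P^n_{++}$.

Section 2 fixes notation and gives two basic lemmas. Sections 3 and 4 treat rank one and higher rank, and Section 5 combines them into a characterization. Section 6 applies the results to positive definite matrices and proves sharpness. Conclusions are drawn in Section 7.

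## 2 Preliminaries

We refer to [15] for Riemannian geometry and to [11, 18] for convex analysis. Throughout, $\mathcal M$ is a Hadamard manifold, convexity is geodesic, $d_p:=d(p,\cdot)$, and $B(o,r)$ is the open ball. The map $\exp_p^{-1}$ is nonexpansive, so $\ell_{p,X}$ is $\|X\|$-Lipschitz. A real-valued convex function $h$ on an open convex set is locally Lipschitz, has nonempty compact subdifferentials, and satisfies $h'(p;Z)=\max_{X\in\partial h(p)}\langle X,Z\rangle$.

For three numbers or vectors $a_{-1},a_0,a_1$, write $\delta^2_j\,a_j:=a_{-1}-2a_0+a_1$.

**Definition 2.1.** Let $\Omega\subseteq\mathcal M$ be open and convex, and let $g,h\colon\Omega\to\mathbb R$ be convex. The decomposition $f=g-h$ is *admissible on $\Omega$* if $g-\ell_{p,X}$ is convex on $\Omega$ for all $p\in\Omega$ and $X\in\partial h(p)$.

Every such pair $(p,X)$ occurs in (2) for some initialization. If $\mathcal M=\mathbb R^n$, every decomposition is admissible.

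**Lemma 2.2.** *The decomposition $f=g-h$ is admissible on $\Omega$ if and only if*

$$h'\bigl(p;\delta_j^2\exp_p^{-1}q_j\bigr)\le\delta_j^2\,g(q_j) \tag{3}$$

*for all $p,q_{\pm1}\in\Omega$, where $q_0$ is the midpoint of $q_{-1}$ and $q_1$. In particular, admissibility passes to complete totally geodesic submanifolds.*

*Proof.* By the formula for $h'$, (3) says that every $g-\ell_{p,X}$ with $X\in\partial h(p)$ is midpoint convex. For continuous functions this is convexity. Both sides of (3) can be computed inside any complete totally geodesic submanifold containing the points. ∎

**Lemma 2.3.** *For $V\in T_q\mathcal M$, let $\Delta_V(p):=\frac12\operatorname{Hess}d_p^2(q)(V,V)$. Then*

$$\operatorname{Hess}\ell_{p,X}(q)(V,V)=-\langle X,\operatorname{grad}\Delta_V(p)\rangle.$$

*Proof.* Since $\operatorname{grad}d_q^2(p)=-2\exp_p^{-1}q$, both sides equal $-\frac12\partial_s\partial_t^2\,d^2(\exp_psX,\exp_qtV)$ at $s=t=0$. ∎

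The manifold $\mathcal M$ is *symmetric* if $\exp_pX\mapsto\exp_p(-X)$ is an isometry for every $p$. It then splits as

$$\mathcal M=\mathbb R^{n_0}\times\mathcal M_1\times\dots\times\mathcal M_l, \tag{4}$$

with irreducible symmetric spaces $\mathcal M_i$ of noncompact type [5]. The *rank* of $\mathcal M_i$ is the largest dimension of a flat totally geodesic submanifold. The spaces of rank one are the real, complex and quaternionic hyperbolic spaces and the octonionic hyperbolic plane.

## 3 Admissible decompositions in rank one

Until Theorem 3.4, $\mathcal M$ has rank one and its largest sectional curvature is $-1$. We use the following standard facts [12, 15].

For a unit vector $u\in T_q\mathcal M$, the operator $-R(\cdot,u)u$ has eigenspaces $\mathcal E_j(u)$ with eigenvalues $j^2$, $j=0,1,2$. Here $\mathcal E_0(u)=\mathbb Ru$, and $\mathcal E_2(u)=\{0\}$ in the real case. The space $\mathcal E_1(u')$ is constant as $u'$ ranges over the Hopf fiber of $u$, that is, the unit sphere of $\mathcal E_0(u)\oplus\mathcal E_2(u)$.

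Put

$$\zeta(s):=s\coth s,\qquad \zeta(0):=1,\qquad b(s):=\frac{\zeta(s)-1}{\sinh s}.$$

By the Jacobi equation, $u\mapsto\exp_q(ru)$ maps $\mathcal E_1(u)$ and $\mathcal E_2(u)$ to orthogonal spaces and stretches $\mathcal E_j(u)$ by $\sinh(jr)/j$. For $p=\exp_q(ru)$, the operator $\frac12\operatorname{Hess}d_p^2(q)$ equals $\zeta(jr)$ on $\mathcal E_j(u)$.

**Lemma 3.1.** *The function $\zeta$ is convex, and for $s>0$,*

$$0<\zeta'(s)\le\min\{1,\tfrac43\tanh\tfrac s2\},\qquad \frac{s}{\cosh s}\le\frac23,\qquad 0\le b(s)\le\frac13 .$$

*Proof.* We have $\zeta''=2(\zeta-1)/\sinh^2s>0$, and $\zeta'$ increases from $0$ to $1$. The bound by $\frac43\tanh\frac s2$ is equivalent to $\sinh s\cosh s+3s-4\sinh s\ge0$. The left side vanishes at $0$ and has derivative $2(\cosh s-1)^2$.

The minimum of $\cosh s-\frac32s$ is $\frac12\sqrt{13}-\frac32\operatorname{arsinh}\frac32$. It is positive, since $\sqrt{13}>3.6$ and $\operatorname{arsinh}\frac32<1.2$. Finally,

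$$b(s)\sinh^2s=\int_0^st\sinh t\,dt\le\tfrac23\int_0^s\cosh t\sinh t\,dt=\tfrac13\sinh^2s.\qquad∎$$

**Lemma 3.2.** *Let $V\in T_q\mathcal M$ be a unit vector, $r:=d(p,q)>0$ and $\nu:=r^{-1}\exp_p^{-1}q$. Write $-\operatorname{grad}\Delta_V(p)=\rho\nu+U$ with $U\perp\nu$, and set $\tau:=\|U\|$. Then*

$$0\le\rho\le\min\{2,\tfrac83\tanh r\},\qquad \tau^2\le0.48,\qquad \tau^2\le32\rho e^{-r}.$$

*Proof.* Write $p=\exp_q(ru)$. Let $t_j(r):=\zeta(jr)-1$, and let $w_j(u)$ be the squared norm of the component of $V$ in $\mathcal E_j(u)$. Then

$$\Delta_V=1+t_1w_1+t_2w_2,\qquad \rho=t_1'w_1+t_2'w_2,$$

and Lemma 3.1 gives the bounds on $\rho$.

The $w_j$ are determined by $w_0=\langle u,V\rangle^2$, $w_1+4w_2=-\langle R(V,u)u,V\rangle$ and $w_0+w_1+w_2=1$. These equations are symmetric in $u$ and $V$. Thus $w_j=\|u_j\|^2$, where $u_j$ is the component of $u$ in $\mathcal E_j(V)$. For fixed $r$, the gradient of $\Delta_V$ on the unit sphere is therefore

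$$Z=2\sum_j\Bigl(t_j-\sum_it_iw_i\Bigr)u_j,\qquad \|Z\|^2=4\sum_{i<j}w_iw_j(t_i-t_j)^2\le4\sum_jw_jt_j^2 .$$

Split $Z=Z_1+Z_2$ with $Z_j\in\mathcal E_j(u)$. We have $\Delta_V=1+t_2-t_2w_0-(t_2-t_1)w_1$, and $w_1$ is constant on Hopf fibers. Hence $\langle Z,z\rangle=-2t_2\langle u,V\rangle\langle z,V\rangle$ for $z\in\mathcal E_2(u)$, which gives $\|Z_2\|^2=4w_0w_2t_2^2$. Using $t_2-t_1=r\tanh r$ and Lemma 3.1, we obtain

$$\begin{aligned}\tau^2&=\frac{\|Z_1\|^2}{\sinh^2r}+\frac{4\|Z_2\|^2}{\sinh^22r}
=4\Bigl(w_0w_1b(r)^2+w_1w_2\frac{r^2}{\cosh^2r}+4w_0w_2b(2r)^2\Bigr)\\
&\le\frac49\Bigl(\frac{(1-w_2)^2}4+4w_2(1-w_2)\Bigr)\le\frac49\cdot\frac{16}{15}<0.48 .\end{aligned}$$

Convexity gives $t_j\le rt_j'$, so $t_j^2\le2r^2t_j'$. Therefore $\tau^2\le\|Z\|^2/\sinh^2r\le8r^2\rho/\sinh^2r$. The last assertion follows from $\sinh r\ge r\cosh\frac r2\ge\frac r2e^{r/2}$. ∎

The next result is the main estimate of this section.

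**Proposition 3.3.** *Fix $o\in\mathcal M$ and let $\phi:=\cosh d_o$. If $X\in T_p\mathcal M$ satisfies $\|X-\operatorname{grad}\phi(p)\|\le\phi(p)/150$, then $\phi-\ell_{p,X}$ is $\frac1{40}$-strongly convex on $\mathcal M$. In particular, so is $D_\phi(\cdot,p)$ for every $p$.*

*Proof.* The function $\phi$ is smooth, $\|\operatorname{grad}\phi\|\le\phi$, and Hessian comparison gives $\operatorname{Hess}\phi\succeq\phi\,\mathrm{Id}$. Fix $q\ne p$ and a unit vector $V\in T_q\mathcal M$, and keep the notation of Lemma 3.2.

Let $x$ be the component of $\operatorname{grad}\phi(p)/\phi(p)$ along $\nu$, and let $y$ be the norm of its orthogonal component. Then $x^2+y^2\le1$. Integrating $\phi''\ge\phi$ along the geodesic from $p$ to $q$ yields

$$\phi(q)\ge\Lambda\,\phi(p),\qquad \Lambda:=\cosh r+x\sinh r\ge\max\{e^{-r},\sqrt{1-x^2}\}.$$

With $\varepsilon:=1/150$, Lemma 2.3 gives

$$\operatorname{Hess}\ell_{p,X}(q)(V,V)\le S\,\phi(p),\qquad S:=x\rho+y\tau+\varepsilon(\rho+\tau).$$

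It suffices to prove $S\le\frac{39}{40}\Lambda$. Indeed, the Hessian of $\phi-\ell_{p,X}$ at $q$ is then at least $\phi(q)/40\ge1/40$, and the case $q=p$ follows by continuity.

Set $\theta:=19/20$. We first show that

$$x\rho+y\tau\le\theta\Lambda. \tag{5}$$

By the Cauchy–Schwarz inequality, it is enough that $(\rho-\theta\sinh r)^2+\tau^2\le\theta^2\cosh^2r$, that is,

$$\rho(\rho-2\theta\sinh r)+\tau^2\le\theta^2 .$$

Put $T:=\tanh r$, so that $\sinh r\ge T+T^3/2$. If the first summand is positive, it is at most

$$\frac83T^2\Bigl(\frac{23}{30}-\frac{19}{20}T^2\Bigr)\le\frac83\cdot\frac{(23/30)^2}{19/5}<0.42 .$$

Since $0.42+0.48<\theta^2$, (5) follows.

If $x\ge-\frac12$, then $\Lambda\ge\cosh r-\frac12\sinh r\ge\sqrt3/2$. Hence $\varepsilon(\rho+\tau)\le2.7/150\le\Lambda/40$, and (5) gives the claim.

If $x<-\frac12$, then $(x+\varepsilon)\rho\le-\rho/4$ and $y\tau\le0.7\Lambda$. Moreover,

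$$\varepsilon\tau\le\varepsilon\sqrt{32\rho\Lambda}\le\rho/4+32\varepsilon^2\Lambda.$$

Thus $S\le0.71\Lambda$. ∎

Now let $\mathcal M$ be a product (4) in which every $\mathcal M_i$ has rank one and largest sectional curvature $-\kappa_i^2$, where $\kappa_i>0$. Fix $o\in\mathcal M$ and define

$$\Phi(p):=\tfrac12\|p_0\|^2+\sum_{i=1}^l\kappa_i^{-2}\cosh\bigl(\kappa_id(o_i,p_i)\bigr). \tag{6}$$

This function is $1$-strongly convex.

**Theorem 3.4.** *Let $f=\tilde g-\tilde h$, where $\tilde g\colon\mathcal M\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and $\tilde h\colon\mathcal M\to\mathbb R$ is convex. Suppose that $\mathcal S\subseteq\mathcal M$ and $L>0$ satisfy*

$$\kappa_i\|Y_i\|\le L\cosh\bigl(\kappa_id(o_i,p_i)\bigr)\qquad\text{for all }p\in\mathcal S,\ Y\in\partial\tilde h(p),\ 1\le i\le l. \tag{7}$$

*For $\sigma\ge150L$, put $g:=\tilde g+\sigma\Phi$ and $h:=\tilde h+\sigma\Phi$. Then $g-\ell_{p,X}$ is $\frac\sigma{40}$-strongly convex on $\mathcal M$ for all $p\in\mathcal S$ and $X\in\partial h(p)$.*

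*Proof.* Write $X=\sigma\operatorname{grad}\Phi(p)+Y$ with $Y\in\partial\tilde h(p)$. Then

$$g-\ell_{p,X}=\tilde g+\sigma\bigl(\Phi-\ell_{p,\operatorname{grad}\Phi(p)+Y/\sigma}\bigr).$$

The expression in parentheses is a sum of functions on the factors. The Euclidean summand is $1$-strongly convex. On $\mathcal M_i$, condition (7) allows us to apply Proposition 3.3 to the metric multiplied by $\kappa_i^2$. Dividing the resulting function by $\kappa_i^2$ shows that the $i$-th summand is $\frac1{40}$-strongly convex in the original metric. ∎

**Remark 3.5.** For bounded $\mathcal S$, (7) always holds with some $L$. The DCA does not increase $f$ [1, Section 5]. Hence, if $\{f\le f(p^{(0)})\}$ is bounded, one choice of $\sigma$ makes every subproblem of the run strongly convex. Any stationary point of (2) is then the global solution required in [1].

Condition (7) holds with $\mathcal S=\mathcal M$ if $\tilde h$ is Lipschitz. On a single hyperbolic space it also holds for the Fréchet variance.

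**Remark 3.6.** The function $\frac12d_o^2$, which is added to both components in [1, Section 3], cannot replace $\phi$. In the hyperbolic plane, take a unit vector $X\in T_p\mathcal M$ and polar coordinates $(r,\vartheta)$ in which $\ell_{p,X}=r\cos\vartheta$. Let $o:=\exp_p(-tX)$. As $t\to\infty$, the Hessian of $t^{-1}D_{d_o^2/2}(\cdot,p)$ in the orthonormal polar frame tends to

$$I-nn^\top-\begin{pmatrix}0&b(r)\sin\vartheta\\ b(r)\sin\vartheta&\zeta'(r)\cos\vartheta\end{pmatrix},$$

where $n$ is the gradient of the Busemann function $\log(\cosh r+\sinh r\cos\vartheta)$. The determinant of this matrix is

$$\vartheta^2e^{-2r}\bigl(1-\zeta'(r)-(1-b(r)e^r)^2\bigr)+O(\vartheta^4).$$

Since $b(r)e^r\to\infty$, it is negative for a large fixed $r$ and small $\vartheta\neq0$.

## 4 Rigidity in higher rank

In this section $\mathcal M$ is an irreducible symmetric space of noncompact type and rank at least two. We average a decomposition over the rotations about a point and then exploit two simple roots that are not orthogonal. This general strategy is familiar from work on property (T), such as [10], although no result of that theory is used.

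Let $\Gamma$ be the identity component of the isometry group, $K$ the stabilizer of $o\in\mathcal M$, and $\mathfrak g=\mathfrak k\oplus\mathfrak p$ the Cartan decomposition. Identify $\mathfrak p$ with $T_o\mathcal M$, so that $\exp_oA=e^Ao$. Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$, with restricted root spaces $\mathfrak g_\lambda$, simple roots $\Pi$, open Weyl chamber $\mathfrak a^+$ and Weyl group $W$. Let $(\varpi_\alpha)_{\alpha\in\Pi}$ be the basis of $\mathfrak a$ dual to $\Pi$. Let $\alpha^\vee\perp\ker\alpha$ be the vector of $\mathfrak a$ with $\alpha(\alpha^\vee)=2$.

We need the following structure theory; see [5], [7, Chapters VI–VII] and, for the convex hull in (S2), [8].

* **(S1)** The map $A\mapsto e^Ao$ embeds $\mathfrak a$ isometrically as a totally geodesic flat. For $B\in\mathfrak a^+$, the vectors $X_B:=d(e^B)_oX$, $X\in\mathfrak a$, form the normal space of the $K$-orbit at $e^Bo$.
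* **(S2)** For $y\in\mathfrak p$, the set $\operatorname{Ad}(K)y\cap\mathfrak a$ is a $W$-orbit. Its convex hull contains the orthogonal projection $\pi(y)$ of $y$ onto $\mathfrak a$. The group $W$ fixes no nonzero vector.
* **(S3)** Every $\alpha\in\Pi$ has a *neighbor*, that is, some $\beta\in\Pi$ with $\langle\alpha,\beta\rangle<0$. All products $\langle\varpi_\alpha,\varpi_\gamma\rangle$, $\alpha,\gamma\in\Pi$, are positive. These properties use irreducibility and the rank assumption.
* **(S4)** Let $N$ and $\bar N$ be the nilpotent groups of the positive and negative roots. The map $(k,A,n)\mapsto ke^An$ is a diffeomorphism $K\times\mathfrak a\times N\to\Gamma$. Moreover, $\bar N=\bar N^\alpha\bar N_\alpha$, where $\bar N^\alpha:=\exp(\mathfrak g_{-\alpha}+\mathfrak g_{-2\alpha})$ and $\bar N_\alpha$ is the normal subgroup belonging to the other negative roots.
* **(S5)** For $\alpha\in\Pi$ there is a homomorphism $J_\alpha\colon SL_2(\mathbb R)\to\Gamma$ respecting the Cartan decompositions. It sends $\operatorname{diag}(e^t,e^{-t})$ to $e^{t\alpha^\vee}$, and the upper and lower unipotent matrices into $\exp\mathfrak g_\alpha$ and $\exp\mathfrak g_{-\alpha}$. Its image commutes with $\exp(\ker\alpha)$. The element $\dot s_\alpha:=J_\alpha\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)\in K$ induces the reflection $s_\alpha$ on $\mathfrak a$ and normalizes $\bar N_\alpha$.

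Define

$$a_\alpha:=J_\alpha\left(\frac1{\sqrt2}\begin{pmatrix}e&e\\-e^{-1}&e^{-1}\end{pmatrix}\right),\qquad x_\alpha(t):=J_\alpha\begin{pmatrix}1&t\\0&1\end{pmatrix}.$$

The first lemma gives geodesics, arbitrarily far from the base point, along which a linearization has a fixed second difference.

**Lemma 4.1.** *For every $\alpha\in\Pi$ there is $c_\alpha>0$ such that*

$$\delta_j^2\,\ell_{o,X}\bigl(a_\alpha e^{D+j\alpha^\vee}o\bigr)=c_\alpha\,\alpha(X)\qquad\text{for all }X\in\mathfrak a,\ D\in\ker\alpha .$$

*Proof.* By (S5) and the polar decomposition in $SL_2(\mathbb R)$, we have $a_\alpha e^{D+t\alpha^\vee}o=e^{D+S_t}o$, where

$$S_t:=dJ_\alpha\bigl(\tfrac12\log P_t\bigr),\qquad P_t:=\begin{pmatrix}e^2\cosh2t&-\sinh2t\\-\sinh2t&e^{-2}\cosh2t\end{pmatrix}.$$

Define $\lambda_t>0$ by $\cosh\lambda_t=\cosh2\cosh2t$. Then $\log P_t=\frac{\lambda_t}{\sinh\lambda_t}(P_t-\cosh\lambda_t\,I)$, whose diagonal entries are $\pm\zeta(\lambda_t)\tanh2$. The off-diagonal part is mapped to a vector orthogonal to $\mathfrak a$. Hence

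$$\langle X,D+S_t\rangle=\langle X,D\rangle+\tfrac12\zeta(\lambda_t)\tanh(2)\,\langle X,\alpha^\vee\rangle .$$

Since $\lambda_{-1}=\lambda_1>\lambda_0$ and $\langle X,\alpha^\vee\rangle$ is a positive multiple of $\alpha(X)$, the result follows. ∎

The next identity will allow us to place these geodesics close to flats through $o$.

**Lemma 4.2.** *Let $\beta$ be a neighbor of $\alpha$, and put $\dot w:=\dot s_\alpha\dot s_\beta$. There are $u\in\bar N$, $E_0\in\mathfrak a$ and $v\in\bar N_\alpha$ with $a_\alpha x_\beta(1)=ue^{E_0}\dot wv$.*

*Proof.* In $SL_2(\mathbb R)$, for $b>0$,

$$\begin{pmatrix}a&b\\c&d\end{pmatrix}=\begin{pmatrix}1&0\\d/b&1\end{pmatrix}\begin{pmatrix}b&0\\0&1/b\end{pmatrix}\begin{pmatrix}0&1\\-1&0\end{pmatrix}\begin{pmatrix}1&0\\a/b&1\end{pmatrix}.$$

Thus $a_\alpha=y_1e^{E_0}\dot s_\alpha y_2$ and $x_\beta(1)=y_3\dot s_\beta y_3$, with $y_1,y_2\in\bar N^\alpha\subset\bar N_\beta$ and $y_3\in\bar N^\beta\subset\bar N_\alpha$. By (S4) and (S5),

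$$a_\alpha x_\beta(1)=y_1e^{E_0}\bigl(\dot s_\alpha y_3\dot s_\alpha^{-1}\bigr)\,\dot w\,\bigl(\dot s_\beta^{-1}y_3^{-1}y_2y_3\dot s_\beta\bigr)y_3\in\bar Ne^{E_0}\dot w\bar N .$$

Since $\beta$ is a neighbor of $\alpha$, the root $s_\alpha s_\beta\alpha$ has a positive coefficient at $\beta$ and is therefore positive. Consequently $\dot w\bar N^\alpha\dot w^{-1}\subset\bar N$, and so $\dot w\bar N\subset\bar N\dot w\bar N_\alpha$. ∎

**Proposition 4.3.** *Let $\beta$ be a neighbor of $\alpha$ and let $\eta>0$. There are $E,V\in\mathfrak a$ and $T>0$ with the following property. Suppose that $s\ge T$ and that $A\in\mathfrak a$ satisfies $\gamma(A)\ge T$ for all $\gamma\in\Pi$. Put $B:=A+s\varpi_\beta$. Then, for some $k\in K$,*

$$\delta_j^2\,\ell_{e^Bo,X_B}\bigl(ke^{A+E+jV}o\bigr)\ge c_\alpha\alpha(X)-\eta\|X\|\qquad\text{for all }X\in\mathfrak a .$$

*Proof.* Take $u,E_0,v$ from Lemma 4.2 and let $w:=s_\alpha s_\beta$. We make three approximations, each for $j=-1,0,1$.

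*Step 1.* For $t>0$, put $Y:=t\sum_{\gamma\ne\alpha}\varpi_\gamma\in\ker\alpha$, $E:=E_0-wY$ and $V:=w\alpha^\vee$. Consider

$$q_j:=a_\alpha x_\beta(1)e^{-Y+j\alpha^\vee}o,\qquad q_j':=ue^{E_0}\dot we^{-Y+j\alpha^\vee}o=ue^{E+jV}o .$$

Lemma 4.2 gives $d(q_j,q_j')=d(e^{Y-j\alpha^\vee}ve^{-Y+j\alpha^\vee}o,o)$. Every positive root $\lambda\notin\{\alpha,2\alpha\}$ has $\lambda(Y)\ge t$, so $e^Yve^{-Y}\to1$ as $t\to\infty$. Fix $t$ such that $d(q_j,q_j')\le\eta/12$. This fixes $E$ and $V$.

*Step 2.* Let $\min_\gamma\gamma(A)\to\infty$. Then $e^Aue^{-A}\to1$. By (S4), we can write $e^Aue^{-A}=ke^Fn$ with $F\to0$ and $n\to1$. Put $A_j:=A+E+jV$. Eventually $A_j\in\mathfrak a^+$, so $\operatorname{Ad}(e^{-A_j})$ contracts the Lie algebra of $N$. Therefore

$$d(e^Aq_j',ke^{A_j}o)=d\bigl(e^Fe^{-A_j}ne^{A_j}o,o\bigr)\to0 .$$

For large $T$, this distance is at most $\eta/12$.

*Step 3.* Translation by $e^{-B}$ gives $\ell_{e^Bo,X_B}(e^Aq_j)=\ell_{o,X}(e^{-s\varpi_\beta}q_j)$. Since $\alpha(\varpi_\beta)=0$ and $\beta(\varpi_\beta)=1$,

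$$e^{-s\varpi_\beta}q_j=\chi(e^{-s})z_j,\qquad \chi(t'):=a_\alpha x_\beta(t')a_\alpha^{-1},\qquad z_j:=a_\alpha e^{-s\varpi_\beta-Y+j\alpha^\vee}o .$$

Let $(p(t'),X(t'))$ be the image of $(o,X)$ under $\chi(t')^{-1}$. For any $z\in\mathcal M$,

$$\frac{d}{dt'}\ell_{o,X}(\chi(t')z)=\bigl\langle\nabla_{t'}X(t'),\exp_{p(t')}^{-1}z\bigr\rangle-\tfrac12\operatorname{Hess}d_z^2\bigl(X(t'),\dot p(t')\bigr).$$

The curvature is bounded below, so Hessian comparison bounds this expression on $[0,1]$ by a constant times $(1+d(o,z))\|X\|$. As $d(o,z_j)=O(1+s)$, we obtain

$$\bigl|\ell_{e^Bo,X_B}(e^Aq_j)-\ell_{o,X}(z_j)\bigr|=O\bigl((1+s)e^{-s}\bigr)\|X\|,$$

uniformly in $A$. For large $T$, this is at most $\eta\|X\|/12$.

The three steps and the Lipschitz property of $\ell$ give

$$|\ell_{e^Bo,X_B}(ke^{A_j}o)-\ell_{o,X}(z_j)|\le\eta\|X\|/4.$$

Now apply Lemma 4.1 with $D=-s\varpi_\beta-Y$. ∎

For a continuous function $f$, define its *mean increment* by

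$$m_f(o,r):=\int_{\|y\|=1}f(\exp_ory)\,dy-f(o),$$

where $dy$ is the uniform probability measure on the unit sphere of $T_o\mathcal M$. If $f$ is convex, then $m_f\ge0$ and $m_f(o,r)/r$ is nondecreasing in $r$.

**Theorem 4.4.** *There is $C>0$, depending only on $\mathcal M$, such that for all $o\in\mathcal M$ and $r\ge C$, every admissible decomposition $f=g-h$ on $B(o,2r)$ satisfies*

$$m_h(o,r)\le\frac Cr\,m_g(o,r). \tag{8}$$

*Proof.* By homogeneity we may fix $o$, and we may assume $g(o)=h(o)=0$. All constants below depend only on $\mathcal M$.

*Step 1: averaging.* Put $\bar g(q):=\int_Kg(kq)\,dk$ and $\bar h(q):=\int_Kh(kq)\,dk$, with Haar probability measure. Apply (3) at $kp,kq_j$ and integrate. By dominated convergence and Lemma 2.2, $\bar g-\bar h$ is admissible. The mean increments at $o$ are unchanged.

For $A\in\mathfrak a$ with $\|A\|<2r$, let $G(A):=\bar g(e^Ao)$ and $H(A):=\bar h(e^Ao)$. These functions are convex, $W$-invariant and zero at the origin. By (S2) they are nonnegative, and

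$$\bar g(\exp_oy)\ge G(\pi(y)). \tag{9}$$

Let $\hat G(t)$ and $\hat H(t)$ be their maxima on $\{\|A\|\le t\}$. For $0<t<2r$, there is a unit vector $\omega\in\overline{\mathfrak a^+}$ such that

$$H(A)\ge\hat H(t)\quad\text{whenever }\langle A,\omega\rangle\ge t. \tag{10}$$

Indeed, the maximum is attained at some such point $t\omega$. A subgradient $X$ there satisfies $\langle X,A-t\omega\rangle\le0$ for $\|A\|\le t$, so it is a nonnegative multiple of $\omega$. The subgradient inequality gives (10).

The same holds for $G$. By (9), for $0<\theta<1$ we therefore have $\bar g(\exp_ory)\ge\hat G(\theta r)$ on a spherical cap $\{\langle y,\omega'\rangle\ge\theta\}$. Its measure $c(\theta)>0$ does not depend on $\omega'$. Thus

$$m_h(o,r)\le\hat H(r),\qquad m_g(o,r)\ge c(\theta)\hat G(\theta r). \tag{11}$$

*Step 2: choice of base points.* Take $\omega$ from (10) with $t=r$, and put $P:=2\sum_{\gamma\in\Pi}\varpi_\gamma$. For small $\varepsilon>0$, let $Q\subset\mathfrak a$ be the ball of radius $\varepsilon^2$ centered at

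$$\bigl(1+\varepsilon^2-\varepsilon\langle P,\omega\rangle\bigr)\omega+\varepsilon P .$$

For $B\in Q$ and $\beta,\gamma\in\Pi$ we have, uniformly in $\omega$,

$$\langle B,\omega\rangle\ge1,\qquad \gamma(B-\varepsilon\varpi_\beta)\ge\varepsilon-O(\varepsilon^2),\qquad \|B-\varepsilon\varpi_\beta\|^2=1-2\varepsilon\langle\omega,\varpi_\beta\rangle+O(\varepsilon^2).$$

By (S3), $\langle\omega,\varpi_\beta\rangle$ is bounded below by a positive constant. Hence we can fix $\varepsilon>0$ and $\theta_0<1$, independently of $\omega$, so that all $B\in rQ$ satisfy

$$\|B\|<2r,\quad H(B)\ge\hat H(r),\quad \gamma(B-\varepsilon r\varpi_\beta)\ge\frac{\varepsilon r}2,\quad \|B-\varepsilon r\varpi_\beta\|\le\theta_0r. \tag{12}$$

In particular, $rQ\subset\mathfrak a^+$.

*Step 3: subgradients.* Let $B\in rQ$ and $p:=e^Bo$. For $\tilde X\in\partial\bar h(p)$, the function $\ell_{p,\tilde X}$ is nonpositive on the orbit $Kp$ and vanishes at $p$. So $\tilde X$ is normal to this orbit. By (S1), $\tilde X=X_B$ with $X\in\partial H(B)$.

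The subgradient inequality at $s_\alpha B$ gives $\alpha(X)\ge0$ for all $\alpha\in\Pi$. At the origin it gives $\langle X,B\rangle\ge H(B)$. Consequently,

$$X\in\overline{\mathfrak a^+},\qquad \|X\|\ge\hat H(r)/(2r).$$

*Step 4: second differences.* Choose $c_0>0$ with $\sum_\alpha c_\alpha\alpha(X)\ge2c_0\|X\|$ on $\overline{\mathfrak a^+}$. For each $\alpha$, fix a neighbor $\beta(\alpha)$, and take $E_\alpha,V_\alpha$ from Proposition 4.3 with $\eta=c_0/|\Pi|$. Also fix $\theta_0<\theta_1<\theta<1$.

For large $r$, (12) allows us to apply that proposition with $s=\varepsilon r$ and $A=B-\varepsilon r\varpi_{\beta(\alpha)}$. All vectors $A+E_\alpha+jV_\alpha$ then have norm at most $\theta_1r$. The points $ke^{A+E_\alpha+jV_\alpha}o$ are equally spaced on a geodesic, and $\bar g-\ell_{p,X_B}$ is convex. Summing over $\alpha$ and using the $K$-invariance of $\bar g$, we find

$$\frac{c_0\hat H(r)}{2r}\le\sum_{\alpha\in\Pi}\delta_j^2\,G\bigl(B-\varepsilon r\varpi_{\beta(\alpha)}+E_\alpha+jV_\alpha\bigr)\qquad\text{for all }B\in rQ. \tag{13}$$

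We average (13) over $B$. Since $0\le G\le\hat G(\theta r)$ on the ball of radius $\theta r$, the convex function $G$ has Lipschitz constant at most $\hat G(\theta r)/((\theta-\theta_1)r)$ on the ball of radius $\theta_1r$. Put $\psi(A):=G(A)-G(A-V_\alpha)$. The integral of the $\alpha$-th summand is

$$\int_{Q'+V_\alpha}\psi-\int_{Q'}\psi,$$

where $Q'$ is a ball of radius $\varepsilon^2r$. On these two balls, $|\psi|=O(\hat G(\theta r)/r)$. Their symmetric difference has volume $O(1/r)\operatorname{vol}Q'$. The average of the right side of (13) is therefore $O(\hat G(\theta r)/r^2)$.

It follows that $\hat H(r)=O(\hat G(\theta r)/r)$, and (11) yields (8). ∎

We enlarge $C$ so that $B(o,C)$ contains the points of Lemma 4.1 with $D=0$.

**Corollary 4.5.** *The following statements hold.*

1. *If $r\ge2C$ and $f=g-h$ is admissible on $B(o,2r)$, then $m_f(o,r)\ge0$. Equality forces $h$ to be constant on $B(o,r)$.*
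2. *If $f=g-h$ is admissible on $\mathcal M$ and $h$ is not constant, then $\liminf_{r\to\infty}m_f(o,r)/r^2>0$.*
3. *Suppose that $f\colon\mathcal M\to\mathbb R$ has subquadratic growth, meaning that $\limsup_{d(o,p)\to\infty}f(p)/d^2(o,p)\le0$. Then $f$ has an admissible decomposition on $\mathcal M$ if and only if $f$ is convex.*

*Proof.* For $r\ge2C$, (8) gives

$$m_f(o,r)=m_g(o,r)-m_h(o,r)\ge\frac r{2C}\,m_h(o,r). \tag{14}$$

Suppose that $m_h(o,r)=0$, and take $X\in\partial h(o)$. The function $h-h(o)-\ell_{o,X}$ is nonnegative and has mean zero on the sphere, so it vanishes there. It is convex along radii, and hence vanishes on $B(o,r)$. Thus $\ell_{o,X}$ is convex on this ball. The symmetry at $o$ changes its sign, so it is affine there. After a rotation we have $X\in\mathfrak a$, and Lemma 4.1 gives $X=0$. This proves item 1.

If $h$ is not constant, this argument gives $m_h(o,r_0)>0$ for some $r_0\geq 2C$. Since $m_h(o,r)\ge(r/r_0)m_h(o,r_0)$ for $r\ge r_0$, item 2 follows from (14).

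In item 3, necessity follows from item 2. For sufficiency, take $h=0$. ∎

## 5 Characterization of the manifolds with convex subproblems

We can now state the main result.

**Theorem 5.1.** *For a symmetric Hadamard manifold $\mathcal M$, the following are equivalent.*

1. *Every factor $\mathcal M_i$ in (4) has rank one.*
2. *Every real-valued DC function on $\mathcal M$ has, on every ball, an admissible decomposition.*
3. *Every $C^2$ function whose Hessian is bounded below has an admissible decomposition on $\mathcal M$.*
4. *Some nonzero function with compact support has an admissible decomposition on $\mathcal M$.*
5. *There is a differentiable strictly convex $\phi\colon\mathcal M\to\mathbb R$ such that $D_\phi(\cdot,p)$ is convex for every $p$.*

*Proof.* Assume item 1. Item 2 follows from Theorem 3.4 and Remark 3.5. Taking $\tilde g=\tilde h=0$ in that theorem shows that $D_\Phi(\cdot,p)$ is $\frac1{40}$-strongly convex, which gives item 5. If $\operatorname{Hess}f\succeq-\lambda\,\mathrm{Id}$ with $\lambda\ge0$, then $f=(f+\sigma\Phi)-\sigma\Phi$ is therefore admissible for $\sigma>40\lambda$. This is item 3, and item 3 implies item 4.

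Now suppose that $\mathcal M_1$ has rank at least two. By Lemma 2.2, Corollary 4.5 applies on every slice obtained by fixing the other coordinates in (4).

On the slice through $o$, the function $f=-d_o^2$ has $m_f(o,r)=-r^2<0$. So it has no admissible decomposition on $B(o,4C)$, and item 2 fails.

A compactly supported function with an admissible decomposition is convex on every slice, and hence is zero. So item 4 fails, and with it item 3.

Finally, a function $\phi$ as in item 5 would make $0=\phi-\phi$ admissible. It would then be constant on every slice, contradicting strict convexity. ∎

## 6 Examples

Consider $\mathbb P^n_{++}$ with the metric $\langle X,Y\rangle_p=\operatorname{tr}(Xp^{-1}Yp^{-1})$. For $n\ge2$, it is the product of a line, with coordinate $n^{-1/2}\log\det p$, and the irreducible space $\{\det p=1\}$ of rank $n-1$.

**Example 6.1.** For $n=2$, the second factor is a hyperbolic plane of curvature $-\frac12$. Theorem 3.4 applies, and (6) with $o=I$ becomes

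$$\Phi(p)=\frac{\operatorname{tr}p}{\sqrt{\det p}}+\frac14(\log\det p)^2 .$$

For larger matrices and subquadratic objectives, the form of $h$ found in [1, Section 6] is the only possible one.

**Theorem 6.2.** *Let $n\ge3$, and let $f=g-h$ with $g,h\colon\mathbb P^n_{++}\to\mathbb R$ convex. Suppose that $f$ has subquadratic growth on each level set of the determinant. Then the decomposition is admissible if and only if $h(p)=\varphi(\det p)$ for some function $\varphi$.*

*Proof.* If the decomposition is admissible, Lemma 2.2 and Corollary 4.5 show that $h$ is constant on each level set.

Conversely, let $h$ be constant on the level sets. Each $X\in\partial h(p)$ is normal to the level set through $p$, so $X=cp$ for some $c\in\mathbb R$. As computed in [1], $\ell_{p,X}(q)=c(\log\det q-\log\det p)$, which is affine along geodesics. ∎

**Example 6.3.** In [1, Section 7.3], the Fréchet variance $\sum_j\mu_jd^2(p,q_j)$ is maximized over $\mathcal C=\{p:\bar q_-\preceq p\preceq\bar q_+\}$. Let $C_3$ be the constant of Corollary 4.5 for $3\times3$ matrices of determinant one. Suppose that $n\ge3$ and $e^{8C_3}\bar q_-\preceq\bar q_+$. Then no decomposition of the negative variance $f$ is admissible on the interior of $\mathcal C$.

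Indeed, after a congruence we may assume $\bar q_-=e^{-4C_3}I$. The interior of $\mathcal C$ then contains the ball of radius $4C_3$ about $I$ in the totally geodesic submanifold $\{\operatorname{diag}(p,I_{n-3}):\det p=1\}$. There $f$ is strictly concave, so $m_f(I,2C_3)<0$. Corollary 4.5 excludes admissibility.

To prove sharpness we need a global bound for the Hessian of the linearization. Its proof uses the integral formula for the matrix logarithm, as in the derivative estimates of [6]. A local bound on general manifolds is given in [19, Lemma 5.1].

**Proposition 6.4.** *On $\mathbb P^n_{++}$ we have $|\operatorname{Hess}\ell_{p,X}(q)(V,V)|\le\|X\|\,\|V\|^2$ for all $p,q,X,V$.*

*Proof.* We may take $p=I$. Let $q(t):=q^{1/2}e^{tS}q^{1/2}$ with $S:=q^{-1/2}Vq^{-1/2}$, and put $W_s:=q^{1/2}(q+sI)^{-1}$. Differentiating $\log q(t)=\int_0^\infty\bigl((1+s)^{-1}I-(q(t)+sI)^{-1}\bigr)ds$ twice gives

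$$\frac{d^2}{dt^2}\Big|_{t=0}\log q(t)=\int_0^\infty W_sS\bigl(I-2q(q+sI)^{-1}\bigr)SW_s\,ds .$$

The middle factor has operator norm at most one, and $\int_0^\infty W_s^2\,ds=I$. The trace of this expression against $X$ is therefore bounded in absolute value by

$$\|X\|_{\mathrm{op}}\int_0^\infty\|SW_s\|_F^2\,ds=\|X\|_{\mathrm{op}}\operatorname{tr}S^2\le\|X\|\,\|V\|^2.\qquad∎$$

**Example 6.5.** On $\{\det p=1\}$, let $g:=\frac12d_I^2$ and $h:=d_I$. The first function is $1$-strongly convex and the second is $1$-Lipschitz. By Proposition 6.4, the decomposition is admissible. Here $m_h(I,r)/m_g(I,r)=2/r$, and $f=g-h$ is nonconvex with quadratic growth. Thus neither the rate in (8) nor the growth threshold in Corollary 4.5 can be improved.

## 7 Conclusion

On symmetric Hadamard manifolds, the rank decides whether the subproblems of the Riemannian DCA can be made convex by choosing the decomposition. On hyperbolic spaces and their products, the explicit function (6) achieves this without altering the algorithm. On positive definite matrices of order at least three, it is impossible even for smooth bump functions. There, convex subproblems for general objectives require a modified iteration, such as those of [4, 19].

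Three limitations remain. The constant $C$ in Theorem 4.4 has not been computed and may be large. The negative results concern convexity and do not assert that the subproblems are computationally hard. Finally, we do not know a corresponding criterion for Hadamard manifolds that are not symmetric.
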